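# Two Leaders Suffice: Centralized Regret from Social Imitation on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider cooperative multiarmed bandits in which leaders run an upper confidence bound (UCB) rule on the rewards of their neighborhoods and all other agents copy a neighbor's last action. We ask how small the group regret can be when only the assignment of roles is optimized. On graphs of bounded degree, existing guarantees exceed the regret of a single agent by a factor proportional to the number of agents. We prove that the optimal asymptotic factor is one on every connected graph, and that two leaders achieve it. With the KL-UCB index and Bernoulli rewards, the group meets the lower bound for a fusion center. We also characterize the optimal two-leader assignments. On regular graphs we find the exact order of the remaining regret, which is governed by a Brownian pursuit problem.**

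## I. Introduction

Imitation is among the cheapest ways for a group to share what it learns. An imitator needs no memory, no messages and no access to rewards. However, it cannot tell exploration from exploitation, so it repeats every experiment of the agent it copies.

The stochastic multiarmed bandit (MAB) problem makes this cost precise. Lai and Robbins [1] showed that a single agent must incur logarithmic regret. The UCB policy [2] attains this order, and KL-UCB [3] attains the optimal constant for Bernoulli rewards. The same lower bound applies to the total regret of a centrally controlled group [4].

Kolla *et al.* [5] studied imitation on a graph and bounded the group regret by the domination number times a single-agent bound. Landgren, Srivastava and Leonard [6] allowed chains of imitators in their UCB-Partition algorithm. For $M$ agents and maximum degree $d_{\max}$, their guarantee carries a factor of at least $M/(d_{\max}+1)$. They inferred from it that, for long horizons, only agents of highest degree should lead. Later leader–follower policies [7, 8] relay messages over several hops, with bounds that scale with the independence or domination number of a power of the graph.

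The graph factor can be removed by redesigning the agents. In Wang *et al.* [9], one agent does all the exploring and tells the others which arm looks best. Howson *et al.* [10] relay all rewards to one learner. Jung *et al.* [11] give purpose-built rules, with memory, that have bounded regret while watching a self-reliant learner.

In this paper we keep the agents of [6] unchanged and ask what the best assignment of roles achieves. The bounds in [5, 6] do not use the fact that one leader can learn from another. We show that this effect removes the graph factor. One leader, the *scout*, is imitated by nobody. An adjacent leader, the *chief*, is imitated by everybody else. Both run the same rule, yet for a suitable pair the scout does almost all the exploring. Our results are as follows.

- On every connected graph, at most two leaders give a group regret equal to that of one isolated agent, up to $O(\sqrt{\ln T}\,\ln\ln T)$ at horizon $T$.
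- For Bernoulli rewards, the chief's regret has order $\ln\ln T$ if its degree exceeds the scout's. The order is $\sqrt{\ln T}\,\ln\ln T$ if the degrees are equal and the closed neighborhoods differ. Otherwise it is $\ln T$.
- Further scouts can lower the middle rate. The exact order is given by the exit time of a Brownian motion from a cone.

The idea of concentrating exploration on one agent comes from [9]. Celis and Salehi [12] showed that a UCB agent can profit from its neighbors' exploration. The tendency of hubs to stop exploring was noted in [5, 13], where it is treated as a defect. Here we put that tendency to use, and show that reward noise produces it even between agents of equal degree.

Section II sets out the model. Section III contains the results and proofs. Section IV gives examples, and Section V concludes.

## II. Background and Problem Formulation

### A. Cooperative MAB Problem with Imitation

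There are $N\ge2$ arms. Arm $i$ gives independent rewards in $[0,1]$ with mean $m_i$ and positive variance. The best arm $i^*$ is unique, its mean is $m^*$, and $\Delta_i=m^*-m_i$. The $M$ agents are the vertices of a connected undirected graph $\mathcal G$. The set $\mathcal N[k]$ consists of $k$ and its neighbors.

A *realization* designates some agents as leaders. It assigns each remaining agent a neighbor to imitate, so that every chain of imitation ends at a leader. The *cell* of leader $j$ consists of $j$ and the agents whose chains end at $j$.

Let $n_i^k(t)$ be the number of selections of arm $i$ by agent $k$ up to step $t$. Leader $j$ has seen $\bar n_i^j(t)=\sum_{k\in\mathcal N[j]}n_i^k(t)$ rewards from arm $i$, with average $\bar\mu_i^j(t)$.

Under UCB-Partition, each follower starts arbitrarily and then repeats the previous action of its assigned neighbor. Each leader tries every arm once and then, at step $t+1$, selects an arm maximizing

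$$Q_i^j(t)=\max\{q:\ \bar n_i^j(t)\,d(\bar\mu_i^j(t),q)\le f(t)\}.$$

We treat two indices together.

- **UCB**, as in [6]: $d(p,q)=(p-q)^2/2$ and $f(t)=\ln t$.
- **KL-UCB**: $d$ is the Bernoulli Kullback–Leibler divergence, $q\in[0,1]$, and $f(t)=\ln t+4\ln\ln\max\{t,3\}$.

In both cases $d(p,q)\ge(p-q)^2/2$. A follower lags its leader by fewer than $M$ steps, so

$$|n_i^k(t)-n_i^j(t)|\le M\quad\text{for }k\text{ in the cell of }j.\tag{1}$$

### B. Benchmark for Expected Cumulative Regret

The regret of agent $k$ is $R^k(T)=\sum_i\Delta_i\mathbb E[n_i^k(T)]$, and the group regret is $R(T)=\sum_kR^k(T)$. With $I_i=d(m_i,m^*)$, define the benchmark and the *excess regret* by

$$R_0(T)=\sum_{i\ne i^*}\frac{\Delta_i}{I_i}\ln T,\qquad X(T)=R(T)-R_0(T).$$

For either index, $R_0(T)$ is the regret of one isolated agent up to $O(\ln\ln T)$; this is the case $M=1$ of Theorem 1 below. For KL-UCB and Bernoulli rewards, every uniformly good policy of a fusion center has regret at least $(1-o(1))R_0(T)$ [1, 4].

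## III. Partitions with Scouts

### A. Definitions and Notation

A cell is *public* if it is contained in $\mathcal N[j]$ for every leader $j$, and *private* otherwise. A realization is *scouted* if it has exactly one private cell and at least one public cell. We then call the leader $\ell$ of the private cell the *chief*, and the other leaders *scouts*. A scout $s$ is a *peer* if $\deg s=\deg\ell$ and $\mathcal N[s]\ne\mathcal N[\ell]$.

Write $\Lambda=\ln T$ and $L=\ln\ln T$. Throughout, $T$ is sufficiently large. The positive constants $c,C$ may depend on the graph, the realization and the arms, but not on $T$.

Attach an independent standard Brownian motion $B^k$ to each agent. For a scouted realization with at least one peer, set

$$\Gamma_s=\sum_{k\in\mathcal N[s]}B^k-\sum_{k\in\mathcal N[\ell]}B^k,\qquad\theta=\inf\{u:\max_{s\text{ peer}}\Gamma_s(u)\ge1\},$$

$$\Psi(T)=\mathbb E\min\{L^2\theta,\Lambda\}=L^2\int_0^{\Lambda/L^2}\mathbb P(\theta>u)\,du.\tag{2}$$

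Note that $\Psi(T)\ge cL^2$.

In the proofs we fix a suboptimal arm $i$ and usually omit its subscript. We draw each agent's successive rewards from each arm in advance. Let $S^k(n)$ be the sum of agent $k$'s first $n$ rewards from arm $i$, minus $nm_i$. Let $Y_1^j,Y_2^j,\dots$ be the rewards from arm $i$ seen by leader $j$, ordered by time and then by agent. Selections precede rewards, so this sequence is i.i.d. (we extend it by independent draws if necessary).

Let $g(p)=d(p,m^*)\mathbb 1\{p\le m^*\}$, a bounded convex function on $[0,1]$. The *evidence* of leader $j$ against arm $i$ is

$$H^j(t)=\bar n^j(t)\,g(\bar\mu^j(t)).$$

Write the tangent of $g$ at $p\in(0,m^*)$ as $\varphi_p(y)=a_p-\lambda_p(y-m_i)$. By convexity,

$$H^j(t)\ge\sum_{n\le\bar n^j(t)}\varphi_p(Y_n^j),\quad\text{with equality if }p=\bar\mu^j(t).\tag{3}$$

We have $a_{m_i}=I$, $\lambda_p>0$ and $\varphi_p(1)<\varphi_p(m^*)\le0$. Hence we can fix $\kappa>0$ and an interval $J=[m_i-\delta,m_i+\delta]\subset(0,m^*)$ on which

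$$I/2\le a_p\le I,\qquad c\le\lambda_p\le C,\qquad\varphi_p(1)\le-\kappa.$$

The gradient of $(n,z)\mapsto ng(z/n)$ is $(g(p)-pg'(p),\,g'(p))$, where $p=z/n$. Suppose two lists of rewards $\mathcal Y,\mathcal Y'$ have averages in $J$ and evidences $H,H'$. By the mean value theorem, there is $p\in J$ with

$$H-H'=\sum_{y\in\mathcal Y}\varphi_p(y)-\sum_{y\in\mathcal Y'}\varphi_p(y).\tag{4}$$

### B. Behavior of the Leaders

The two lemmas in this subsection hold for every realization. Let $U(t)$ count the suboptimal selections of the whole group up to step $t$.

**Lemma 1.** *There is an integrable random variable $Z\ge0$ with $U(t)\le C\ln t+Z$ for all $t\ge2$. In particular, an event of probability $O(1/\Lambda)$ contributes $O(1)$ to $\mathbb E[U(T)]$.*

*Proof.* We follow [2, 3]. Fix a leader $j$. Let $Z_1$ count the times $t\ge N$ with $Q_{i^*}^j(t)<m^*$. For UCB, Hoeffding's inequality bounds the probability of this event by $Mt^{-3}$.

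For KL-UCB we use [3, Theorem 10]. For i.i.d. variables in $[0,1]$ with mean $m$ and running averages $\hat m_r$, and for $y>1$ and $n\ge2$,

$$\mathbb P\big(\exists r\le n:\ \hat m_r<m,\ r\,d(\hat m_r,m)>y\big)\le e\lceil y\ln n\rceil e^{-y}.$$

With $n=Mt$ and $y=f(t)$, this is $O(1/(t\ln^2t))$. Thus $\mathbb EZ_1<\infty$ for both indices.

Let $Z_2$ count the $n$ for which the average of $Y_1^j,\dots,Y_n^j$ exceeds $m_i+\Delta_i/2$. Hoeffding's inequality gives $\mathbb EZ_2<\infty$.

Distinct selections of $i$ by $j$ occur at distinct values of $\bar n^j$. Apart from at most $1+Z_1+Z_2$ of them, a selection at step $t+1$ requires $\bar n^j(t)\le8f(t)/\Delta_i^2$. Summing over arms and leaders and using (1) completes the proof. □

**Lemma 2.** *There are a constant $K$ and an event $\Omega$ of probability $1-O(1/\Lambda)$ on which the following hold, with $t_0=\lceil\Lambda^K\rceil$, for all leaders $j$, all $i\ne i^*$ and all $t\in[t_0,T]$.*

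*(a) $\bar\mu^j(t)\in J$ and $\bar n^j(t)(\bar\mu^j(t)-m_i)^2\le4L$.*

*(b) If $j$ selects $i$ at step $t+1$, then $H^j(t)\le f(t)+1$. If it selects $i^*$, then $H^j(t)\ge f(t)-1$.*

*(c) $H^j(t)\ge f(t)-CL$.*

*Proof.* Take $K\ge8$, and let $\Omega$ be the event that:

1. $U(T)\le\Lambda^2$, and $U(t)\le t^{1/4}$ for all $t\ge t_0/2$.
2. For each leader and each $n\ge t_0/4$, the first $n$ rewards it sees from $i^*$ have average within $n^{-1/3}$ of $m^*$.
3. For each leader $j$, suboptimal arm $i$ and $r\ge1$, any $r$ consecutive terms among the first $\Lambda^2$ of $Y^j$ have sum within $2\sqrt{rL}$ of $rm_i$.

Item 1 fails with probability $O(1/\Lambda)$, by Lemma 1 and Markov's inequality applied at $T$ and at powers of two. Hoeffding's inequality and a union bound give the same for items 2 and 3.

Work on $\Omega$. Let $t\in[t_0/2,T]$ and $q=Q_{i^*}^j(t)$. Since $\bar n_{i^*}^j(t)\ge t/2$, we have $|q-m^*|\le Ct^{-1/3}$. The quantity

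$$\bar n^j(t)\,d(\bar\mu^j(t),q)\,\mathbb 1\{\bar\mu^j(t)\le q\}$$

is at most $f(t)$ if $Q_i^j(t)\ge q$, and at least $f(t)$ if $Q_i^j(t)\le q$. The map $q\mapsto d(p,q)\mathbb 1\{p\le q\}$ is Lipschitz near $m^*$, uniformly in $p$. So this quantity differs from $H^j(t)$ by at most $Ct^{1/4-1/3}\le1$. This proves (b) on all of $[t_0/2,T]$.

Now let $t\in[t_0,T]$. By item 1, $j$ selects $i^*$ at some step $u+1$ with $t/2\le u<t$. Therefore

$$H^j(u)\ge f(u)-1\ge f(t)-C.$$

Since $g$ is bounded, $\bar n^j(t)\ge\bar n^j(u)\ge cKL$, with $c$ independent of $K$. For large $K$, item 3 then gives the conclusions of (a) at both $u$ and $t$.

Finally, apply (3) with $p=\bar\mu^j(u)$, and put $r=\bar n^j(t)-\bar n^j(u)$. By item 3,

$$H^j(t)\ge H^j(u)+rI/2-C\sqrt{rL}\ge H^j(u)-CL,$$

which proves (c). □

### C. Expected Cumulative Regret

We first show that the excess regret comes from the private cells.

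**Theorem 1.** *For any realization, let $P(T)$ be the sum of $R^j(T)$ over the leaders $j$ of private cells. Then*

$$cP(T)-CL\le X(T)\le CP(T)+CL.$$

*If no cell is public, then $X(T)\ge c\ln T$. If $j$ is the only leader, then $R(T)\ge\frac{M}{\deg j+1}R_0(T)-CL$.*

*Proof.* Let $\varphi=\varphi_{m_i}$. By Wald's identity, the expected sum of $\varphi$ over the arm-$i$ rewards of any fixed set of agents up to step $T$ equals $I$ times their expected number.

On $\Omega$, Taylor's theorem and Lemma 2(a),(c) give, for every leader $j$,

$$\sum_{n\le\bar n^j(T)}\varphi(Y_n^j)\ge H^j(T)-CL\ge\Lambda-CL.$$

Taking expectations, and using Lemma 1 off $\Omega$,

$$\mathbb E[\bar n^j(T)]\ge\Lambda/I-CL.\tag{5}$$

Hence $X(T)\ge-CL$.

If the cell of $j$ is private, one of its members lies outside $\mathcal N[j']$ for some leader $j'$. By (1), $\sum_kn^k\ge\bar n^{j'}+n^j-M$. Thus $X(T)\ge R^j(T)-CL$, which proves the lower bound.

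If no cell is public, (1) and (5) give $P(T)\ge c\Lambda$, and so $X(T)\ge c\Lambda$. For a single leader, (1) gives $\sum_kn^k=\frac M{\deg j+1}\bar n^j+O(1)$, and (5) applies.

For the upper bound, let $\Phi$ be the sum of $\varphi$ over all arm-$i$ rewards up to step $T$. Let $t+1\le T$ be the last step at which a leader $s$ of a public cell selects $i$. The public cells draw at most $M^2$ rewards from arm $i$ during steps $t+1,\dots,T$.

If $t\ge t_0$, then on $\Omega$ the rewards seen by $s$ up to step $t$ contribute at most $H^s(t)\le f(T)+1$ to $\Phi$, by (3). These include all rewards of public cells up to step $t$. If $t<t_0$, or there is no such step, the public cells draw at most $U(t_0)+M^2$ rewards from arm $i$ in total. In either case, on $\Omega$,

$$\Phi\le f(T)+C\Big(1+U(t_0)+\sum_{j\text{ private}}n^j(T)\Big).$$

Take expectations, use Lemma 1 off $\Omega$ and for $\mathbb E[U(t_0)]\le CL$, and sum over arms. □

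For a scouted realization, it remains to find the regret of the chief. Define its *advantage* over scout $s$ by

$$A_s(t)=H^\ell(t)-H^s(t).$$

By Lemma 2, a large advantage stops the chief from selecting arm $i$. The next lemma is a converse: when all advantages are small, a run of high rewards makes the chief explore.

**Lemma 3.** *Consider a scouted realization, and suppose $\Omega$ occurs. Let $h\ge0$ and $r(h)=\lceil(h+3)/\kappa\rceil+3M^2$. Suppose $r(h)$ consecutive terms of $Y^\ell$ equal $1$, the first arriving at step $u\ge t_0$ and the last at step $w\le T$. If $A_s(t)\le h$ for all scouts $s$ and all $t\in[u,w)$, then the chief selects a suboptimal arm at some step in $[u,w]$.*

*Proof.* Suppose it does not. At most $2M$ terms of the run arrive at steps $u$ and $w$. After step $u$, and until some leader selects $i$, the followers make at most $M^2$ selections of $i$. So there is a first step $t+1\in(u,w)$ at which some scout $s$ selects $i$.

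During steps $t+1,\dots,w-1$, the chief then sees at least $(h+3)/\kappa$ rewards from arm $i$, all equal to $1$. By (4) and Lemma 2(b),

$$H^\ell(w-1)\le H^\ell(t)-(h+3)\le H^s(t)-3\le f(w-1)-2.$$

By Lemma 2(b), the chief does not select $i^*$ at step $w$, a contradiction. □

**Theorem 2.** *In a scouted realization, the regret of the chief satisfies:*

*(i) $R^\ell(T)=O(\ln\ln T)$ if some scout has smaller degree than the chief;*

*(ii) $R^\ell(T)=O(\Psi(T))$ if no scout has smaller degree and some scout is a peer;*

*(iii) $R^\ell(T)=O(\ln T)$ otherwise.*

*For Bernoulli rewards, each $O$ can be replaced by $\Theta$.*

*Proof.* **Step 1: the advantage.** Public cells lie in both $\mathcal N[\ell]$ and $\mathcal N[s]$. So the symmetric difference of these two sets lies in the chief's cell. On $\Omega$, for $t\in[t_0,T]$, equations (1) and (4) give some $p\in J$ with

$$A_s(t)=a_p(\deg\ell-\deg s)\,n^\ell(t)+\lambda_p\Xi_s(t)+O(1),\tag{6}$$

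where

$$\Xi_s(t)=\sum_{k\in\mathcal N[s]\setminus\mathcal N[\ell]}S^k(n^k(t))-\sum_{k\in\mathcal N[\ell]\setminus\mathcal N[s]}S^k(n^k(t)).$$

In particular, $|A_s(t)|\le C(1+n^\ell(t))$. If $\mathcal N[s]=\mathcal N[\ell]$, then $A_s(t)=0$.

For $\varepsilon>0$, let $W=\max_k\sup_{n\ge0}(|S^k(n)|-\varepsilon n)$. Hoeffding's inequality gives $\mathbb P(W>y)\le Ce^{-cy}$. Fixing $\varepsilon$ small, we obtain from (6)

$$\begin{aligned}A_s(t)&\ge\tfrac I4n^\ell(t)-C(1+W)&&\text{if }\deg s<\deg\ell,\\A_s(t)&\le-\tfrac I4n^\ell(t)+C(1+W)&&\text{if }\deg s>\deg\ell.\end{aligned}\tag{7}$$

To handle peers, we restart the sums at $t_0$. Define

$$\tilde S^k(x)=S^k(n^k(t_0)+x)-S^k(n^k(t_0)),\qquad D_s=\sum_{k\in\mathcal N[s]}\tilde S^k-\sum_{k\in\mathcal N[\ell]}\tilde S^k.$$

The walks $\tilde S^k$ are independent across agents and arms, and independent of the history up to $t_0$. Put

$$x(t)=n^\ell(t)-n^\ell(t_0),\qquad V=\sum_k\sum_{i'\ne i^*}|S_{i'}^k(n_{i'}^k(t_0))|.$$

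Orthogonality of martingale increments gives $\mathbb EV^2\le C\,\mathbb E[U(t_0)]\le CL$. By (1),

$$\Xi_s(t)=D_s(x(t))+O(1+V).\tag{8}$$

**Step 2: Brownian approximation.** Suppose there is a peer, and let

$$\tau(h)=\min\{x:\max_{s\text{ peer}}D_s(x)>h\}.$$

We use the Komlós–Major–Tusnády theorem [14]. A centered random walk $S$ with bounded i.i.d. steps of variance $\sigma^2$ can be coupled to a standard Brownian motion $B$ so that

$$\mathbb P\big(\max_{x\le n}|S(x)-\sigma B(x)|>C\ln n+y\big)\le Ce^{-cy}.$$

Apply this to each $\tilde S^k$, and bound the Brownian oscillations on unit intervals by the Gaussian tail. For some $C_0\ge1$, with probability $1-O(1/\Lambda)$,

$$|D_s(\lfloor u\rfloor)-\sigma\Gamma_s(u)|\le C_0L\quad\text{for all peers }s\text{ and all }u\le\Lambda.$$

Let $h\ge2C_0L$. On this event, after truncation at $\Lambda$, the time $\tau(h)$ lies between the times at which $\max_s\Gamma_s$ first reaches $h/(2\sigma)$ and $2h/\sigma$. Brownian scaling gives

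$$c\Psi-C\le\mathbb E\min\{\tau(h),\Lambda\}\le C(h/L)^2\Psi.\tag{9}$$

**Step 3: upper bounds.** Case (iii) follows from Lemma 1. For the other cases, work on $\Omega$. If the chief selects $i$ at step $t+1$, with $t_0\le t<T$, then Lemma 2(b),(c) give $A_s(t)\le CL$ for every scout.

In case (i), (7) then yields $n^\ell(T)\le U(t_0)+C(L+W)$, whose expectation is $O(L)$.

In case (ii), (6) and (8) yield $D_s(x(t))\le C_1(L+V)$ for every peer, for a constant $C_1\ge2C_0$. Each of $0,\dots,x(T)-1$ is the value of $x(t)$ at such a step. Therefore

$$x(T)\le\tau(C_1(L+V)).\tag{10}$$

Also $x(T)\le C\Lambda+Z$ by Lemma 1. Since $V$ is independent of the restarted walks, (9) gives

$$\mathbb E[n^\ell(T)\mathbb 1_\Omega]\le CL+C\Psi\,\mathbb E(1+V/L)^2\le C\Psi.$$

In both cases the complement of $\Omega$ contributes $O(1)$.

**Step 4: runs of ones.** From now on the rewards are Bernoulli. By Lemma 2(c), there is $b=\lfloor c\Lambda\rfloor$ with $\bar n^\ell(T)\ge3b$ on $\Omega$. The event

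$$E_0=\{\bar n^\ell(t_0)\le b,\ V\le L^{3/4}\}$$

is determined at time $t_0$, and its probability tends to one.

Fix a constant $h_0\ge0$, and let $c_1=\kappa/(4\ln(1/m_i))$. Split positions $b+1,\dots,2b$ of $Y^\ell$ into *long blocks* of length $r(c_1L)$. Split positions $2b+1,\dots,3b$ into *short blocks* of length $r(h_0)$. Discard any remainders.

A long block consists of ones with probability at least $c\Lambda^{-1/4}$, and a short block does so with constant probability. By Chernoff's bound, with probability $1-O(1/\Lambda)$, at least $2\sqrt\Lambda$ long blocks and $2c_2\Lambda$ short blocks consist of ones, for some $c_2>0$. Let $\Omega'$ be the intersection of this event with $\Omega$ and $\{W\le L^{3/2}\}$. Then $\mathbb P(\Omega')=1-O(1/\Lambda)$.

Each step lies in the time intervals of at most two blocks. So on $\Omega'\cap E_0$, Lemma 3 gives two implications.

- **(α)** If all $A_s\le c_1L$ while the long blocks arrive, the chief makes at least $\sqrt\Lambda$ suboptimal selections during that period.
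- **(β)** If all $A_s\le h_0$ while the short blocks arrive, it makes at least $c_2\Lambda$ suboptimal selections during that period.

Both periods lie in $(t_0,T]$.

**Step 5: lower bounds in cases (i) and (iii).** In case (i), work on $\Omega'\cap E_0$. If $n^\ell(T)\le cL$ for a small enough $c$, then $A_s\le c_1L$ throughout and (α) applies. In either event the chief makes at least $cL$ suboptimal selections.

In case (iii), every scout has larger degree than the chief or the same closed neighborhood. Thus $A_s\le C(1+W)$ for all scouts. Choose $h_0$ so that this bound is at most $h_0$ with probability at least $1/2$. Then (β) gives $R^\ell(T)\ge c\Lambda$.

**Step 6: lower bound in case (ii).** Take $h_0=0$ and $x_1=\lceil L^2\rceil$. We define two more events.

Let $E_1$ be the event that $\tau_{i'}(2C_1L)\le L^3$ for every suboptimal arm $i'\ne i$. The central limit theorem and independence across arms give $\mathbb P(E_1)\ge c$. On $\Omega\cap E_0\cap E_1$, (10) shows that the chief selects these other arms at most $NL^3$ times in $(t_0,T]$.

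For a small constant $\eta\le1/M$, let $E_2$ be the event that

$$\Big|\tilde S^k(x)-(2C_0+2)\frac xL\,\mathbb 1\{k\in\mathcal N[\ell]\}\Big|\le\eta L\quad\text{for all }k\text{ and all }x\le x_1.$$

Donsker's theorem and the full support of Wiener measure give $\mathbb P(E_2)\ge c$. On $E_2$, we have $D_s(x)\le M\eta L$ for every scout and all $x\le x_1$. For a peer, $\mathcal N[\ell]\setminus\mathcal N[s]$ is nonempty, so also $D_s(x_1)\le-(2C_0+1)L$.

Let $\tau'$ be the first $x$ with $D_s(x_1+x)-D_s(x_1)>2C_0L$ for some peer. It has the law of $\tau(2C_0L)$, and $E_0,E_1,E_2,\tau'$ are independent.

Work on $\Omega'\cap E_0\cap E_1\cap E_2$. For every scout we have the following bounds.

- While $x(t)<x_1$, (6) and (8) give $A_s(t)\le c_1L$, provided $\eta$ is small enough.
- While $x_1\le x(t)<x_1+\tau'$, we have $A_s(t)\le0$. For peers this follows from (6), (8) and $D_s(x(t))\le-L$. For scouts of larger degree it follows from (7). For the remaining scouts $A_s=0$.

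Since $\sqrt\Lambda>x_1+NL^3$, the first bound and (α) force $x(t)\ge x_1$ by the time the last long block is complete. If $x(T)<x_1+\tau'$, the second bound and (β) then give $x(T)\ge c_2\Lambda-NL^3$. Hence $x(T)\ge\min\{\tau',c_2\Lambda/2\}$ in all cases. By independence and (9),

$$\mathbb E[n^\ell(T)]\ge c\,\mathbb E\min\{\tau',\Lambda\}-C\Lambda\,(1-\mathbb P(\Omega'))\ge c\Psi-C.$$

Since $\Psi\to\infty$, the proof is complete. □

### D. Selecting the Two Leaders

**Theorem 3.** *Every connected graph has a realization with at most two leaders, depending only on the graph, for which*

$$R(T)=R_0(T)+O\big(\sqrt{\ln T}\,\ln\ln T\big).$$

*The error can be made $O(\ln\ln T)$ if the graph is complete, or if some vertex that is not a cut vertex has a neighbor of larger degree. This covers all trees and all irregular 2-connected graphs.*

*Proof.* On a complete graph, take one leader. Its cell is public, and Theorem 1 applies.

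Otherwise, we claim there are adjacent vertices $s,\ell$ such that

$$\mathcal G-s\text{ is connected},\qquad\deg s\le\deg\ell,\qquad\mathcal N[s]\ne\mathcal N[\ell].\tag{11}$$

Suppose first that $\mathcal G$ has no cut vertex. It is connected and not complete, so the ends of some edge have different closed neighborhoods. Label them so that $\deg s\le\deg\ell$.

If $\mathcal G$ has a cut vertex, take an end block $\mathcal B$ of its block decomposition, with cut vertex $v$. The vertices of $\mathcal B-v$ induce a connected graph, are not cut vertices of $\mathcal G$, and have all their neighbors in $\mathcal B$. If two adjacent ones have different closed neighborhoods, choose them as before.

If not, all vertices of $\mathcal B-v$ share one closed neighborhood. It contains each of them and also $v$, so it equals $\mathcal B$. Then $\mathcal N[v]$ strictly contains $\mathcal B$, and we take $\ell=v$ and any $s\in\mathcal B-v$. This proves (11).

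Make $s$ and $\ell$ the leaders. Let every other agent imitate its parent in a spanning tree of $\mathcal G-s$ rooted at $\ell$. The cell $\{s\}$ is public. The other cell is private, because $\mathcal N[s]\ne\mathcal N[\ell]$.

If $\deg s<\deg\ell$, Theorems 1 and 2(i) give $X(T)=O(L)$. Such a pair can be chosen whenever a vertex that is not a cut vertex has a neighbor of larger degree. If the degrees are equal, $s$ is a peer and $\theta$ is a one-dimensional Brownian hitting time. Then $\mathbb P(\theta>u)\sim cu^{-1/2}$, so (2) gives $\Psi=\Theta(L\sqrt\Lambda)$. Theorems 1 and 2(ii) finish the proof. □

**Corollary 1.** *Let the rewards be Bernoulli. A realization with two leaders satisfies $R(T)\sim R_0(T)$ if and only if both cells are public, or it is scouted with $\deg s\le\deg\ell$ and $\mathcal N[s]\ne\mathcal N[\ell]$. On a regular graph that is not complete, the smallest excess regret attainable with at most two leaders is $\Theta(\sqrt{\ln T}\,\ln\ln T)$.*

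*Proof.* Theorem 1 settles the cases of zero or two public cells. Theorems 1 and 2 together settle the case of one. In a regular graph that is not complete, no agent is adjacent to all the others, so some cell is private. Case (i) of Theorem 2 cannot occur either. The excess therefore has order $L\sqrt\Lambda$ or $\Lambda$, and Theorem 3 attains the former. □

## IV. Illustrations

**Example 1 (*Highest Degree Is the Wrong Criterion*).** Join three paths at a common endpoint, with $M>4$ agents in total. The junction is the only agent of highest degree, so [6] would make it the only leader for long horizons. By Theorem 1, this costs at least $(M/4-o(1))R_0(T)$. Taking a leaf as scout and its neighbor as chief costs $R_0(T)+O(\ln\ln T)$. The improvement factor is unbounded in $M$.

**Example 2 (*Noise Breaks the Tie*).** On a cycle with $M\ge4$, one leader costs at least $(M/3-o(1))R_0(T)$. Now take two adjacent leaders, and let all other agents follow one of them. The two see the same number of samples, up to a constant. Nevertheless, the group regret falls to $(1+o(1))R_0(T)$.

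Equation (6) explains why. The scout's experiments are seen by both leaders and cancel from the comparison. The chief's experiments are repeated by agents that only one of the two can see. The advantage therefore behaves as a random walk that moves only when the chief explores, and it stops once it is large.

**Example 3 (*Scouts as Pursuers*).** Let $\mathcal G$ be the Cartesian product of the complete graph $K_5$ and a cycle, which is 6-regular. In one copy of $K_5$, choose a chief and $r\le4$ scouts without followers. Each leader has two neighbors outside that copy, and no other leader sees them. Hence

$$\Gamma_s=\sqrt2\,(B'_s-B'_\ell)$$

for independent standard Brownian motions $B'_j$. Up to scale, $\theta$ is the time for $r$ Brownian pursuers to catch a Brownian prey, the problem of Bramson and Griffeath [15].

It is known that $\mathbb P(\theta>u)\sim cu^{-\beta_r}$ [16]. The exponents satisfy $\beta_1=1/2$, $\beta_2=3/4$ and $\beta_3<1<\beta_4$, and numerically $\beta_3\approx0.913$ [17]. For Bernoulli rewards, (2) and Theorems 1 and 2 give the following exact orders.

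| Scouts | Excess group regret $X(T)$ |
|---|---|
| 0 | $\Theta(\ln T)$ |
| 1 | $\Theta\big((\ln T)^{1/2}\ln\ln T\big)$ |
| 2 | $\Theta\big((\ln T)^{1/4}(\ln\ln T)^{3/2}\big)$ |
| 3 | $\Theta\big((\ln T)^{1-\beta_3}(\ln\ln T)^{2\beta_3}\big)$ |
| 4 | $\Theta\big((\ln\ln T)^2\big)$ |

In this construction, exactly four scouts are needed to bring the excess below every positive power of $\ln T$.

## V. Final Remarks

We have shown that memoryless imitation costs nothing at leading order when the roles are well assigned. A tight graph-dependent lower bound on regret was left open in [6]. For Bernoulli rewards, Theorem 3 shows that the optimal coefficient of $\ln T$ does not depend on the graph, even when every agent either runs KL-UCB or copies a neighbor. Within the two-leader class, the graph affects only the lower-order term.

Our results are asymptotic for a fixed graph and fixed arms. The hidden constants depend on $M$, and we make no claim about the best realization at short horizons. We have also not determined the regret of realizations with a public cell and several private cells. In particular, it remains open which regular graphs admit an excess of order $\ln\ln T$.
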